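# ONE-PASS HEURISTICS FOR THE METRIC STEINER PROBLEM AND THE THRESHOLD 5/3

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study heuristics that read the distances of an $n$-point metric once and use nearly linear memory. Suppose that the input arrives vertex by vertex, or edge by edge with the edges between special vertices first. Then the threshold for the worst-case performance ratio is exactly $5/3$: a deterministic polynomial time heuristic achieves $5/3+\varepsilon$, whereas $5/3-\varepsilon$ requires $\Omega(n^{1+\delta})$ bits for some $\delta=\delta(\varepsilon)>0$, even with randomization. Two further heuristics treat arbitrary edge orders with more memory, and the selection of few Steiner vertices with a weaker ratio.

Let $G=(V,E)$ be a complete graph whose positive edge costs form a metric $d$, and let $Z\subset V$ be a set of special vertices. The Steiner problem is to find a cheapest tree in $G$ containing $Z$. Put $n:=|V|$ and $p:=|Z|$. The spanning tree heuristic (STH) [13] returns a minimum spanning tree on $Z$ and has performance ratio 2. It can be run in one pass over the edges with $O(p)$ words of memory.

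Diané and Plesník [10] tried to improve STH by simple rules that decide which nonspecial vertices are worth keeping. Their multiple spanning tree heuristic, for instance, scores each such vertex once and retains at most $p-2$ of them. They proved that all three of their heuristics still have ratio 2. We ask how good any heuristic can be if it sees its input once and must discard almost all of it. With memory $n(\log n)^{O(1)}$, this is the semi-streaming model [11].

With unrestricted memory, ratio $\ln 4+\varepsilon$ is attainable in polynomial time [7], and a recent preprint goes below $\ln 4$ [2]. Storing all edges incident with $Z$ gives ratio $5/3$ [12,16,17], but takes $\Theta(np)$ words. The closest earlier work concerns the number of distances inspected. Chen, Khanna and Tan [8] showed that $\Omega(np)$ queries are needed to find a tree with ratio $2-\varepsilon$, and $\Omega(n^2)$ to estimate the optimum within $5/3-\varepsilon$. For estimates just below 2, the query exponent is $3/2$ [14]. Streams of metric distances were studied in [9] for spanning trees and tours. We know of no earlier one-pass heuristic for general metrics with nearly linear memory and ratio below 2.

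In Section 1 we give such a heuristic, with ratio $5/3+\varepsilon$. In Section 2 we show that the constant $5/3$ cannot be lowered. Section 3 removes the assumption on the order of the edges, at the price of more memory. Section 4 shows that one scan retaining $p-2$ candidates already beats 2.

We use the following notation. Assume $p\ge3$ and put $W:=V-Z$. Let $K(Z)$ be the complete graph on $Z$, let $T(Z)$ be a minimum spanning tree of it, and put $M:=c(T(Z))$. The optimal cost is $c^*$, so $M\le 2c^*$. A heuristic knows $V$ and $Z$ in advance and gives its answer after the pass. A word holds a vertex or a cost.

- In a *vertex stream* the vertices arrive in arbitrary order, each with its distances to all earlier vertices.
- In an *edge stream* every edge arrives once with its cost, in arbitrary order.
- An edge stream is *$Z$-first* if the edges of $K(Z)$ precede all others.

A *3-restricted tree* for a vertex set $Y$ in a weighted graph is a family of pairs and triples forming a connected hypergraph on $Y$. A pair costs the distance between its members. A triple costs the least sum $\mu$ of distances from one vertex, its *centre*, to its three members. Let $c_3$ be the least cost of a 3-restricted tree for $Z$ in $G$. Clearly $c_3\le M$. A triple with a special centre can be split into pairs, and a triple on a cycle can be shrunk to a pair. Hence $c_3$ is attained by an acyclic family with all centres in $W$ and at most $(p-1)/2$ triples. We use two known results.

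**(F1)** $c_3\le\frac53c^*$ (Zelikovsky [17]).

**(F2)** A cheapest 3-restricted tree can be found in deterministic polynomial time. Prömel and Steger [16] reduce this task to weighted linear matroid parity, which is solved by Iwata and Kobayashi [12].

Our main result is the following.

**Theorem A.** *Let $0<\varepsilon<2/3$, and consider either vertex streams or $Z$-first edge streams. There is a deterministic polynomial time one-pass heuristic that uses $O(\varepsilon^{-2}n\log^3(p/\varepsilon))$ words and finds a Steiner tree $T$ with*
$$c(T)\le(5/3+\varepsilon)c^*.$$
*On the other hand, there is $\delta>0$ such that every one-pass heuristic which achieves*
$$c(T)\le(5/3-\varepsilon)c^*$$
*with probability at least $2/3$ on each instance needs $\Omega(n^{1+\delta})$ bits, whatever its running time.*

## 1. Short list heuristic (SLH).

Each vertex keeps a short list of cheap edges. If a useful edge is on no list, then both its ends have many alternatives that are no more expensive. We shall show that these alternatives can be chosen so that restoring connectedness costs very little. Bounding the number of sets retained for each element is a known device for covering problems [3]. So is covering the elements of high degree by a few sets, which is used in [8].

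Fix $0<\varepsilon\le1$. A *scale* is an integer power $r$ of 2 with
$$\varepsilon^2M/(2p)<r\le\varepsilon M.$$
There are at most $\lambda:=\lceil\log_2(2p/\varepsilon)\rceil$ scales. Put
$$L:=\lceil 69\lambda(2+\ln p)/\varepsilon^2\rceil,\qquad g_r:=3M/r.$$
An *$r$-net* is a set $N_r\subset Z$ of at most $g_r$ vertices such that every special vertex is within distance $r$ of $N_r$.

Every stored edge has a *label*, which is an upper bound on its cost. In this section labels equal costs; the distinction is needed in Section 3. Steps 1 and 2 are carried out during the pass, as explained below.

**Step 1:** Find $T(Z)$ and an $r$-net $N_r$ for every scale $r$.

**Step 2:** For every scale $r$, let each $v\in W$ list its $L$ cheapest edges to $N_r$, and let each $z\in N_r$ list its $\lceil Ln/|N_r|\rceil$ cheapest edges to $W$. A vertex with fewer edges lists them all. Let $E_r$ be the union of these lists.

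**Step 3:** Call $z\in N_r$ *crowded* if at least $Ln/g_r$ edges of $E_r$ at $z$ have labels at most $5r/\varepsilon$. The *near vertices* of such a $z$ are the other ends of its $\lceil Ln/g_r\rceil$ edges in $E_r$ with smallest labels. By the greedy covering algorithm, choose a set $S_r\subset W$ containing a near vertex of every crowded vertex. Put $S:=\bigcup_r S_r$.

**Step 4:** Let $H$ consist of $T(Z)$ and all the sets $E_r$, with labels as costs. Find a cheapest 3-restricted tree for $Z\cup S$ in $H$ and expand it into paths of $H$. A spanning tree of their union is the solution $T_{\rm SLH}$. STOP.

**Example 1.** Let $Z=\{o,x_1,y_1,\dots,x_m,y_m\}$ and $W=\{v_1,\dots,v_m\}$. Let $v_i$ be at distance 1 from $o,x_i,y_i$, and let all other distances be 2. STH pays $4m$, while the edges of cost 1 form a tree of cost $3m$. For the net $N_r=Z$, the list of $o$ has at most $2L$ members, so for large $m$ it misses most edges $ov_i$. These edges survive on the lists of the vertices $v_i$.

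We now describe the pass. The tree $T(Z)$ is maintained by inserting each edge of $K(Z)$ and deleting a most expensive edge of the resulting cycle, if there is one.

In a $Z$-first stream, $T(Z)$ is known before any other edge arrives. Shortcut a traversal of it to a Hamiltonian path $P$ on $Z$ of cost at most $2M$. Let $\operatorname{pos}(z)$ be the distance of $z$ from the start along $P$. Divide $Z$ into *cells* according to the value of $\lfloor\operatorname{pos}(z)/r\rfloor$. There are at most $1+2M/r\le g_r$ cells, and their first vertices form an $r$-net. The lists are then updated edge by edge.

In a vertex stream we treat all powers $r$ of 2 simultaneously. An arriving special vertex joins $N_r$ if its distance from every current member exceeds $r$. Since $Z$ has a tour of cost at most $2M$, we get $|N_r|\le\max\{1,2M/r\}$, which is at most $g_r$ for every scale. A vertex joins a net only on arrival, when its edges to all earlier vertices are available. The permitted length of its list never increases afterwards. Hence all lists can be maintained exactly.

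Only a few values of $r$ need separate storage. Let $D$ be the largest distance seen so far from the first special vertex to another special vertex. All $r\ge D$ have the same one-vertex net and the same lists. Values $r\le\varepsilon^2D/(2p)$ can be discarded, because $D\le M$. This leaves $O(\log(p/\varepsilon))$ values, each with $O(Ln)$ edges.

Thus in both models SLH uses $O(\varepsilon^{-2}n\log^3(p/\varepsilon))$ words to store what it retains from the stream, and it runs in polynomial time by (F2). Here and in Theorem A, memory means the memory used during the pass. The final computation in Step 4 works on the stored graph alone, and may use polynomial workspace.

The analysis needs only the following property.

**(∗)** *Let $z\in N_r$, $v\in W$ and $d(z,v)\le3r/\varepsilon$. The edges of $E_r$ with labels at most $d(z,v)+2r$ either include $zv$, or include both at least $L$ edges at $v$ and at least $Ln/g_r$ edges at $z$.*

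Step 2 ensures (∗). Indeed, if $zv\notin E_r$, then the lists of both ends are full of edges no more expensive than $zv$.

**Lemma 1.** *For every scale $r$ we have $|S_r|\le g_r(1+\ln p)/L$.*

*Proof.* We may assume that some vertex is crowded, and then $L\le g_r$. By averaging, each greedy choice covers at least a fraction $L/g_r$ of the crowded vertices not yet covered. So there are at most $1+(g_r/L)\ln p$ choices. ∎

**Lemma 2.** *If (∗) holds for every scale, then $H$ has a 3-restricted tree for $Z\cup S$ of cost at most $c_3+14\varepsilon M$.*

*Proof.* We allow all edges of $K(Z)$ at first and remove this allowance at the end.

Take an optimal acyclic 3-restricted tree for $Z$ in $G$ with centres in $W$. Replace each triple of cost $\mu\le\varepsilon M/p$ by two pairs of total cost at most $2\mu$. This adds at most $\varepsilon M/2$. To each remaining triple assign the scale $r$ with $\varepsilon\mu/2<r\le\varepsilon\mu$. Give the triple a private copy of its centre, joined to its members by three *legs* of scale $r$. Attach each vertex of $S$ to $Z$ as a leaf, using an edge of label at most $5r/\varepsilon$, where $S_r$ contains the vertex. Direct the resulting tree $T_0$ towards a special root.

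Consider a leg of scale $r$ between $z\in Z$ and a centre $v$. Choose $z'\in N_r$ within distance $r$ of $z$. Then $d(z',v)\le\mu+r\le3r/\varepsilon$, so (∗) applies to $z'v$. If its first alternative holds, we call the leg *good* and realize it by the path $zz'v$. Otherwise the leg is *open*, and we give it *options* as follows.

- If it is directed from $z$ to $v$, then $z'$ is crowded. Its one option is a path $zz's$, where $s\in S_r$ is a near vertex of $z'$.
- If it is directed from $v$ to $z$, its options are $L$ edges from $v$ to distinct vertices of $N_r$, supplied by (∗).

Each of these paths and edges costs at most $d(z,v)+4r$. While forming components below, we regard each path as a single edge between its ends. Expanding it later can only add connections.

Delete all open legs from $T_0$ and declare them *pending*. The component of the root now contains the tail of no pending leg, and every other component contains the tail of exactly one. We preserve this property while treating the scales in increasing order. Scale $r$ is treated in two rounds.

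In the first round, as long as some pending leg of scale $r$ has an option ending outside the component of its tail, we insert that option. The leg then ceases to be pending.

After this round, every component with a pending leg of scale $r$ contains either $L$ vertices of $N_r$ or a vertex of $S_r$. Components are disjoint, so the number of such legs is at most
$$g_r/L+|S_r|. \tag{1}$$

In the second round we take these legs in turn. Let $A$ be the current component containing the tail of such a leg. Since $A$ does not contain the root, some arc of $T_0$ leaves $A$. This arc is an open leg with its tail in $A$. It is either the pending leg of $A$ or a leg that has ceased to be pending, so its scale is at most $r$. We *restore* this arc at its original cost, and the pending leg of $A$ ceases to be pending.

When all scales have been treated, the graph is connected. The good legs and inserted options of a triple cost at most $\mu+12r\le(1+12\varepsilon)\mu$ in total. A centre without restored legs has degree at most three.

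Restored legs need not belong to $H$. We therefore expand all paths, delete each centre incident with a restored leg, and join its neighbours by a path in $K(Z)$. These neighbours are all special. The new path costs at most twice as much as the deleted edges. Including the restored legs themselves, the additional cost for such a triple is at most
$$(\mu+12r)+2\mu\le18r/\varepsilon .$$
Each restoration made while treating scale $r$ thus costs at most $18r/\varepsilon$. By (1) and Lemma 1, the attachments of $S_r$ and the second round for scale $r$ together cost at most
$$\frac{5r}{\varepsilon}|S_r|+\frac{18r}{\varepsilon}\Big(\frac{g_r}{L}+|S_r|\Big)
\le\frac{69M(2+\ln p)}{\varepsilon L}\le\frac{\varepsilon M}{\lambda}.$$

We have obtained a 3-restricted tree for $Z\cup S$ in $H\cup K(Z)$ of cost at most
$$(1+12\varepsilon)c_3+\varepsilon M/2+\varepsilon M\le c_3+14\varepsilon M.$$
Every edge of $K(Z)$ used in it occurs as a pair. Remove those outside $T(Z)$ one at a time. If a removal disconnects the family, some edge on the path of $T(Z)$ between its ends reconnects it, and this edge is no more expensive. ∎

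By (F1) and $M\le2c^*$ we get:

**Theorem 1.** *On vertex streams and on $Z$-first edge streams, $c(T_{\rm SLH})\le(5/3+28\varepsilon)c^*$.*

Replacing $\varepsilon$ by $\varepsilon/28$ proves the first part of Theorem A. The same guarantee holds for arbitrary edge streams with two passes, the first of which computes $T(Z)$.

## 2. Bad examples for all one-pass heuristics.

We start from the binary tree with doubling costs used by Borchers and Du [6] and by Chen, Khanna and Tan [8]. Hiding one copy of it, as in [8], does not suffice here, since a heuristic that sees every distance can store the few exceptional ones. We shall overlay more copies than it can remember. As in the lower bounds for distances in streams [11], large girth keeps the copies from interfering. The additional difficulty is that the distances to special vertices must complete a metric without revealing anything that the heuristic has forgotten.

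Let $B$ be a complete binary tree of depth $k\ge2$ with leaf set $Z$, so $p=2^k$. A vertex $x$ lying $j\ge1$ levels above the leaves has *height* $a(x):=2^j$, and leaves have height 0. An edge costs the difference of the heights of its ends. Thus every edge costs at least 2, and
$$c(B)=(k+1)p. \tag{2}$$
The next lemma is essentially Claim 3.3 of [8]. We include a short proof.

**Lemma 3.** *Consider a connected graph on $Z$ and some copies of inner vertices of $B$. Suppose that every edge has an end in $Z$ and costs the corresponding distance in $B$. Then the graph costs more than $\frac53(k-1)p$.*

*Proof.* Split the graph into edges within $Z$ and stars with nonspecial centres. Let $Q$ be the set of special vertices of one such part. A *fork* of $Q$ is a vertex of $B$ with members of $Q$ under both sons. Let $\sigma(Q)$ be the sum of the heights of the forks. We claim that the part costs at least $\frac53\sigma(Q)$.

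An edge within $Z$ costs $2\sigma(Q)$. Now consider a star with centre $x$ of height $R$. Suppose $m$ members of $Q$ lie under $x$; their edges cost $mR$. The forks in the subtree of $x$ have total height at most $mR/2$, and there are none if $m\le1$. So if $m\ge1$, these edges pay $\frac53$ times that total with a surplus of at least $R/3$.

Let $w$ be a proper ancestor of $x$, of height $A\ge2R$. Suppose $m'\ge1$ members of $Q$ lie under the son of $w$ that does not lead to $x$. Each costs $2A-R$. They account for $m'-1$ forks of height at most $A/2$, and possibly for the fork $w$. We have $\frac56A\le2A-R$ always, and $\frac53A\le2A-R$ if $A\ge4R$. A deficit therefore arises only if $A=2R$ and $w$ is a fork, and it is at most $R/3$. In that case $m\ge1$, so the surplus covers it. This proves the claim.

For $0\le j<k$, let $\nu_j(Q)$ count the subtrees rooted $j$ levels above the leaves that meet $Q$. Then $\nu_j(Q)-1$ is the number of forks above that level, so $\sum_j2^j(\nu_j(Q)-1)\le\sigma(Q)$. Connectedness gives $\sum_Q(\nu_j(Q)-1)\ge2^{k-j}-1$. Hence
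$$\sum_Q\sigma(Q)\ge\sum_{j=0}^{k-1}(2^k-2^j)>(k-1)p. \qquad ∎$$

Fix $k$, and put $C:=2(k+1)p$ and $t:=8p(p-1)$. Take $t$ disjoint subsets of $W$, each of size $m:=\lfloor(n-p)/t\rfloor$. Index them by the pairs consisting of an inner vertex of $B$ and a *colour* from $\{1,\dots,8p\}$.

**Lemma 4.** *There is a hypergraph $\mathcal H$ with $\Omega(n^{1+1/(2C)})$ hyperedges, each having one vertex in each of these subsets, and with no cycle of length between 2 and $2C$.*

*Proof.* We use the standard deletion method. Select each possible hyperedge independently with probability $m^{1+1/(2C)-t}$. A cycle of length $i$ is a cyclic alternating sequence of $i$ distinct vertices and $i$ distinct hyperedges, consecutive ones being incident. For $2\le i\le2C$, the expected number of such cycles is at most
$$(tm)^i\big(m^{t-2}m^{1+1/(2C)-t}\big)^i=t^im^{i/(2C)}=O(m).$$
Delete one hyperedge from each. In expectation, at least $m^{1+1/(2C)}-O(m)$ hyperedges remain. ∎

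For every $e\in\mathcal H$ create a new set $Z_e$ of $p$ vertices, called *leaves*. For each colour, place a copy of $B$ on $Z_e$ and the vertices of $e$ of that colour, respecting the indices. Let $U_e$ be the union of these $8p$ copies. Let $U$ be the union of all $U_e$, with unused vertices of $W$ isolated, and let $\rho$ be the distance in $U$. The natural map from the copies to $B$ preserves edges and their costs. Hence $\rho$ agrees with the distance in $B$ on each copy, and a vertex $x$ is at distance at least $a(x)$ from every leaf.

Let $\beta$ assign a colour $\beta_e$ to each hyperedge. Define a graph $G_\beta$ on the vertices of $U$ with two kinds of edges.

- *Direct edges* join each leaf to every other vertex of its component in $U$, at cost $\rho$.
- *Hidden edges* are, for each $e$, the edges of $U_e$ between two vertices of colour $\beta_e$, at their original costs.

Let $d_\beta$ be the minimum of $C$ and the distance in $G_\beta$. This is a metric with values in $\{0,1,\dots,C\}$. The instance $I(\beta,e)$ is its restriction to $W\cup Z_e$, with $Z_e$ identified with $Z$. It has the following properties.

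a) Distances within $W$ do not depend on $e$.

b) Distances with an end in $Z$ equal $\min\{C,\rho\}$, and so do not depend on $\beta$. Distances within $Z$ depend on neither $\beta$ nor $e$.

c) By (2), $c^*\le(k+1)p$.

**Lemma 5.** *A Steiner tree in $I(\beta,e)$ with no vertex of colour $\beta_e$ costs more than $\frac53(k-1)p$.*

*Proof.* We may assume that the tree costs less than $C$. Expand each of its edges into a shortest path of $G_\beta$. If such a path contains a leaf, it can be taken to consist of at most two direct edges. Otherwise it consists of hidden edges, and all its vertices have the colour of its ends. We obtain a connected graph $F\supset Z_e$, no more expensive than the tree, which contains no hidden edge of $U_e$.

Let $U'$ be $U$ without the edges of $U_e$. A path of $U'$ between distinct vertices of $U_e$ yields a cycle of $\mathcal H$ through $e$. It therefore uses edges of at least $2C$ other graphs $U_{e'}$, and costs at least $4C$.

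For a vertex $v$ of $F$, let $\pi(v)$ be a vertex of $U_e$ nearest to $v$ in $U$, and put $h(v):=\rho(v,\pi(v))<C$. By the preceding paragraph, $\pi(v)$ is the only vertex of $U_e$ within distance $2C$ of $v$ in $U'$. In particular, both ends of a hidden edge of $F$ have the same image under $\pi$. If $vv'$ is a direct edge of $F$ with $\pi(v)\ne\pi(v')$, then a shortest $v$–$v'$ path in $U$ must enter $U_e$ at $\pi(v)$ and leave it at $\pi(v')$. So
$$\rho(v,v')=h(v)+\rho(\pi(v),\pi(v'))+h(v'). \tag{3}$$

For each vertex $x$ of $U_e$ choose $z_x\in Z_e$ with $\rho(x,z_x)=a(x)$. Choose $\theta$ uniformly in $(0,1)$ and put
$$\varphi(v):=\begin{cases}z_{\pi(v)}&\text{if }h(v)\ge\theta\,a(\pi(v)),\\ \pi(v)&\text{otherwise.}\end{cases}$$
This map fixes $Z_e$ and sends every leaf in $F$ into $Z_e$. The expected distance from $\varphi(v)$ to $\pi(v)$ is at most $h(v)$.

Let $vv'$ be an edge of $F$. If $\pi(v)=\pi(v')=x$, its image is a loop or the edge $xz_x$. The expected length of the image is at most $|h(v)-h(v')|\le\rho(v,v')$. Otherwise $vv'$ is direct, so its image has an end in $Z_e$. By (3), the expected length is again at most $\rho(v,v')$.

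Thus for some $\theta$ the image of $F$, with loops deleted, satisfies the hypothesis of Lemma 3 and costs no more than $F$. ∎

**Theorem 2.** *For every $0<\varepsilon<2/3$ there is $\delta>0$ with the following property. On vertex streams, and on $Z$-first edge streams, a one-pass heuristic that finds a tree of cost at most $(5/3-\varepsilon)c^*$ with probability at least $2/3$ needs $\Omega(n^{1+\delta})$ bits. The same holds for computing a number between $c^*$ and $(5/3-\varepsilon)c^*$. Both bounds hold with $p$ and all the integer costs bounded in terms of $\varepsilon$.*

*Proof.* Choose $k\ge2$ with $\frac53(k-1)/(k+1)\ge\frac53-\varepsilon$, and put $\delta:=1/(2C)$. Choose the colours $\beta_e$ independently and uniformly.

In a vertex stream, present $W$ first. In an edge stream, present the edges within $Z$ and then those within $W$. Let $\Pi$ be the memory contents at this moment, and let $R$ be the heuristic's random string. By a) and b), $\Pi$ does not depend on $e$. Moreover, for every $e$ the run on $I(\beta,e)$ can be completed from $\Pi$ and $R$ alone.

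In the resulting tree, repeatedly delete nonspecial leaves and shortcut nonspecial vertices of degree two. This needs no knowledge of the costs and does not increase the cost. At most $p-2$ nonspecial vertices remain. By c) and Lemma 5, their colours include $\beta_e$ with probability at least $2/3$. Conditioning on whether they do, we get the entropy bound
$$H(\beta_e\mid\Pi,R)\le1+\tfrac23\log_2p+\tfrac13\log_2(8p)=\log_2(8p)-1.$$
Since the colours are independent of each other and of $R$,
$$H(\Pi)\ge H(\beta)-H(\beta\mid\Pi,R)\ge\sum_e\big(H(\beta_e)-H(\beta_e\mid\Pi,R)\big)\ge|\mathcal H|.$$
Lemma 4 gives the first assertion.

For the second, choose each $\beta_e$ uniformly from $\{0,1\}$, where 0 means that $U_e$ contributes no hidden edges. If $\beta_e=1$, then c) holds. If $\beta_e=0$, the proof of Lemma 5 applies to every Steiner tree. The estimate therefore determines $\beta_e$ with probability at least $2/3$. The same entropy argument gives $H(\Pi)=\Omega(|\mathcal H|)$. ∎

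This completes the proof of Theorem A.

## 3. The parity heuristic (PH).

In an arbitrary edge stream the nets may become known only after the edges to $W$ have passed. We recover the necessary information afterwards from parity checks. Combining subsampling with recovery from linear checks is standard; see e.g. [1]. Here it works because a ball of random radius that meets few cells consists of few intervals of the path $P$ from Section 1.

In this section $\varepsilon$ is fixed and the costs are integers bounded by a polynomial in $n$. Thus only $O(\log n)$ powers of 2 can be scales. Put
$$s:=L\lceil\sqrt p\,\rceil,\qquad J:=\lceil\log_2p\rceil,\qquad b:=\lceil8s(2+4(J+1)(1+\ln p))\rceil.$$

**Step 1:** Maintain $T(Z)$ and, for every $z\in Z$, its $\lceil n/\sqrt p\,\rceil$ cheapest edges to $W$.

**Step 2:** Run $O(\log n)$ independent copies of the following during the same pass. Choose $\xi$ uniformly in $[0,1)$. Choose $Z=Z_0\supset Z_1\supset\dots\supset Z_J$, retaining each vertex independently with probability $1/2$ at each step. Give each special vertex a random binary string of length $b\log_2p+O(\log n)$. For every $v\in W$, every possible scale $r$, every radius $\theta=(i+\xi)r\le4r/\varepsilon$ with integer $i\ge0$, and every $j$, maintain the sum modulo 2 of the strings of
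$$X_j(\theta):=\{z\in Z_j:d(z,v)\le\theta\}.$$

**Step 3:** After the pass, form $P$, the cells and the nets as in Section 1. A *change* of a subset of $Z_j$ is a pair of vertices, consecutive in $Z_j$ along $P$, of which exactly one lies in the subset. For each stored sum, search exhaustively for a subset of $Z_j$ with at most $b$ changes and with that sum. If one is found, put into $E_r$ the edges from $v$ to the first vertices of the cells meeting it, with label $\theta+r$.

**Step 4:** Add to $E_r$ the edges at $N_r$ stored in Step 1, labelled by their costs. Keep the least label of each edge. Apply Steps 3 and 4 of SLH. STOP.

Since costs are integers, $O(\log n)$ bits of $\xi$ suffice, with $\theta$ rounded down in the labels. The pass uses $n\sqrt p\,(\log n)^{O(1)}$ bits.

**Lemma 6.** *With probability at least $1-1/n$, all labels are upper bounds on the costs and (∗) holds for every scale.*

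*Proof.* At most $2p^b$ subsets of $Z_j$ have at most $b$ changes. By the choice of the string length and a union bound, with probability at least $1-1/(2n)$ no search returns a wrong set. The labels are then valid, because cells have diameter less than $r$.

Fix $r,z,v$ as in (∗), and fix one copy of Step 2. Let $f_j(\theta)$ be the number of cells meeting $X_j(\theta)$. Let $b_j(\theta)$ be the number of its changes within cells. There are at most $2f_j(\theta)$ other changes.

Order the cells meeting $Z_j$ by the distance from $v$ to their nearest member in $Z_j$. By the triangle inequality, the number of changes within the $i$-th cell has integral at most $r$ over $\theta$. Whenever this number is positive, $f_j(\theta)\ge i$. Consequently, with $0/0:=0$,
$$\int_0^\infty\frac{b_j(\theta)}{f_j(\theta)}\,d\theta\le r(1+\ln p). \tag{4}$$

Exactly one chosen radius $\theta$ lies in $[d(z,v),d(z,v)+r)$, and it is uniformly distributed there. By (4) and Markov's inequality, with probability at least $3/4$ we have $b_j\le4(J+1)(1+\ln p)f_j$ for all $j$. Every $X_j$ with $f_j\le8s$ is then recovered, and the resulting labels are at most $d(z,v)+2r$.

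If $f_0\le8s$, this gives the edge $zv$. Suppose that $f_0>8s$, so that $g_r>s$. Step 1 then supplies either $zv$ or at least $n/\sqrt p\ge Ln/g_r$ edges at $z$ that are no more expensive. It remains to find $L$ edges at $v$.

The probability that $f_J>8s$ is at most $1/(8s)$. At each subsampling step, the cells met by the set survive independently with probability at least $1/2$. By Chernoff's bound, the probability that $f_j$ ever falls in one step from above $8s$ to below $s$ is at most $Je^{-s}$. Outside these events some $j$ has $s\le f_j\le8s$, which gives at least $L$ edges at $v$.

One copy therefore establishes (∗) for $r,z,v$ with probability greater than $1/2$. Independent repetition and a union bound finish the proof. ∎

Lemma 2, with $\varepsilon$ rescaled, now gives:

**Theorem 3.** *For fixed $\varepsilon>0$ and polynomially bounded integer costs, one pass over an arbitrary edge stream with $n\sqrt p\,(\log n)^{O(1)}$ bits suffices to find a tree of cost at most $(5/3+\varepsilon)c^*$ with probability at least $1-1/n$. The computation after the pass may take exponential time.*

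## 4. The candidate heuristic (CH).

We return to the setting of [10], in which only $q\ge1$ candidates may be retained. Assume a vertex stream in which $Z$ comes first. We use the exchange of Berman and Ramaiyer [4] and their way of undoing it. The only addition is an acceptance threshold, in the spirit of [15]. Put
$$\ell:=\lfloor(p-1)/2\rfloor,\qquad\gamma_0:=\frac{M}{6(2q+\ell)}.$$

For a weighted tree $F$ on $Z$, let $u(x,y)$ be the largest weight on its $x$–$y$ path. Three special vertices are joined in $F$ by three edge-disjoint paths from a common vertex, at most one of which is empty. Name them $x,y,o$ so that the path to $o$ is empty or, if none is empty, has the smallest maximum weight. Their *saving* is $u(x,o)+u(y,o)$. It equals the sum of the largest and the smallest of their three $u$-values.

**Step 1:** Put $F:=T(Z)$, and keep a copy of $T(Z)$.

**Step 2:** When $v\in W$ arrives, examine all triples of $Z$ in turn. Let $\mu$ be the sum of the distances from $v$ to the triple, and let $\gamma$ be its saving minus $\mu$. If $\gamma\ge\gamma_0$ and fewer than $q$ triples are stored, store the triple together with $v$ and $\mu$. In that case, delete a heaviest edge from each of the two paths to $x$ and $y$. Insert $xo$ and $yo$ with weights $u(x,o)-\gamma$ and $u(y,o)-\gamma$.

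**Step 3:** Undo the exchanges in reverse order, building a family $\mathcal K$ of triples, initially empty. The *value* of $\mathcal K$ is the sum of its costs $\mu$ plus the least weight of edges of the current tree that connect $Z$ together with $\mathcal K$. After undoing an exchange, add its triple to $\mathcal K$ if this lowers the value.

**Step 4:** Take the stars of $\mathcal K$ and the connecting edges of $T(Z)$. A spanning tree of their union is $T_{\rm CH}$. STOP.

CH runs in polynomial time with $O(p+q)$ words. Let $F^*$ be the tree at the end of Step 2, and let $\Gamma$ be the sum of the values $\gamma$ of the stored triples. Then $c(F^*)=M-2\Gamma$.

**Lemma 7.** *The function $u$ never increases in Step 2, and $c(T_{\rm CH})\le M-\Gamma$.*

*Proof.* Consider one exchange, and let $F'$ be the new tree before $\gamma$ is subtracted from its two new weights. Both $F$ and $F'$ are minimum spanning trees of their union, so they have the same function $u$. Subtracting $\gamma$ can only lower it. By Kruskal's algorithm, every family also has the same value for $F$ as for $F'$.

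Now undo this exchange. If a cheapest set of connecting edges contains both new edges, replace them by the stored triple. This raises the cost by exactly $\gamma$. Otherwise, passing to the weights of $F'$ raises it by at most $\gamma$. So the value grows by at most $\gamma$, and the final value is at most $c(F^*)+\Gamma=M-\Gamma$. ∎

**Theorem 4.** *On vertex streams in which $Z$ comes first,*
$$c(T_{\rm CH})\le\Big(2-\frac{q}{3(2q+\ell)}\Big)c^*.$$
*In particular, $p-2$ candidates give ratio at most $17/9$, and $O(p/\varepsilon)$ candidates give ratio $11/6+\varepsilon$.*

*Proof.* If $q$ triples are stored, Lemma 7 gives $c(T_{\rm CH})\le M-q\gamma_0$.

Otherwise, for every triple and every centre in $W$, the saving in $F^*$ is at most $\mu+\gamma_0$. Indeed, this was true just after the triple was examined with that centre, and savings never increase. Also $u\le d$ on pairs, and $F^*$ is a minimum spanning tree of $Z$ for the weights $u$. Replacing each triple of an optimal 3-restricted tree by its pairs $xo$ and $yo$, we get $c(F^*)\le c_3+\ell\gamma_0$. Hence
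$$c(T_{\rm CH})\le\tfrac12\big(M+c(F^*)\big)\le\tfrac12(M+c_3+\ell\gamma_0).$$
In both cases the bound follows from $M\le2c^*$ and (F1). For $q=p-2$ we use $\ell\le q$. ∎

Two questions remain open. For one pass over arbitrary edge streams with nearly linear memory, Theorem 2 and STH place the threshold between $5/3$ and 2, but do not determine it. We also do not know whether $5/3+\varepsilon$ is attainable with $O(p)$ words in the setting of Section 4. A survey of the techniques based on restricted trees can be found in [5].
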